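\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[left=1.25in,right=1.25in,top=.9in,bottom=.9in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ch}{Ch}

\title{Enumerating the Set of Circuits in Polynomial Space and Quasi-polynomial Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Borgwardt and Viss showed that the circuits of a polyhedron $\{\ve x\colon A\ve x=\ve b,\ B\ve x\le\ve d\}$ appear as vertices of a polytope $P_{A,B}$, so that any vertex enumeration algorithm can list them. This polytope is highly degenerate, and reverse search on it can take exponential time even when there are few circuits. The known algorithms with polynomial total time instead store all circuits they have found, which can take exponential space.

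We give a deterministic algorithm that lists the vertices of $P_{A,B}$ in polynomial space and in time $N^{\lfloor\log_2\sigma\rfloor}$ times a polynomial in the input size. Here $N$ is the number of circuits up to sign, and $\sigma$ is the largest support size of $B\ve g$ over all circuits $\ve g$. No nondegeneracy assumption is needed. The method extends to the circuits and hyperplanes of any matroid, the facets of a zonotope, and the vertices of a hyperplane arrangement.

We also show that one pass through a list of circuits decides whether the list is complete. A missing circuit can be found in time linear in the length of the list, whereas the usual test by circuit elimination is quadratic.
\end{abstract}

\section{Introduction}

The circuits of a polyhedron go back to the elementary vectors of Rockafellar \cite{r-69} and the test sets of Graver \cite{g-75}. They include all edge directions that can arise as the right-hand sides vary. Their number may be small or exponentially large, so an algorithm that lists them should be judged both by its running time relative to the output and by its memory use.

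Throughout, $P=\{\ve x\in\R^n\colon A\ve x=\ve b,\ B\ve x\le\ve d\}$ is given by rational matrices, $B$ has $m$ rows, $\rank\binom AB=n$, and $\delta:=n-\rank(A)\ge1$. The set $\CC(A,B)$ of \textit{circuits} consists of the vectors $\ve g\in\ker(A)\setminus\{\ve0\}$, scaled to coprime integers, for which $\supp(B\ve g)$ is inclusion-minimal. Circuits come in pairs $\pm\ve g$. We set
\[
N:=\tfrac12|\CC(A,B)|,\qquad \sigma:=\max\{|\supp(B\ve g)|\colon \ve g\in\CC(A,B)\}\le m .
\]
The main theorem of Borgwardt and Viss encodes this set in a polytope of small description.

\begin{theorem}[{\cite[Theorems 3 and 4]{bv}}]\label{thm:bv}
The vertices of
\[
P_{A,B}=\{(\ve x,\ve y^+,\ve y^-)\colon A\ve x=\ve0,\ B\ve x=\ve y^+-\ve y^-,\ \|\ve y^+\|_1+\|\ve y^-\|_1=1,\ \ve y^+,\ve y^-\ge\ve0\}
\]
are the points $(\ve g,(B\ve g)^+,(B\ve g)^-)/\|B\ve g\|_1$ for $\ve g\in\CC(A,B)$, together with some of the $m$ points $(\ve0,\frac12\ve e_i,\frac12\ve e_i)$.
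\end{theorem}

This reduces circuit enumeration to vertex enumeration and makes pivoting methods with low memory use available. It gives no bound on their running time in terms of $N$. In this paper, we strengthen Theorem~\ref{thm:bv} by showing that the vertices of $P_{A,B}$ can be listed with polynomial memory and with such a bound.

We use the Turing model. The notation $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in the input size. \textit{Polynomial space} means working memory polynomial in the input size alone; the output cannot be read back.

\subsection{Circuit Enumeration}

Circuits can be listed in polynomial total time. Seymour \cite{s-94} proved this in the dual language of matroid hyperplanes, and Khachiyan, Boros, Elbassioni, Gurvich and Makino \cite{k-05} gave an incremental polynomial algorithm. These methods combine pairs of objects found earlier, so they keep the whole list in memory. Fukuda \cite{f-20} points out, for the equivalent problem of listing the facets of a zonotope, that no algorithm with polynomial total time and polynomial space is known.

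The general methods that use little memory search through objects that can be exponentially more numerous than the circuits. The naive algorithm of \cite{bv} tries all sets of $\delta-1$ rows. Reverse search \cite{af-92}, applied to $P_{A,B}$ as proposed in \cite{bv}, visits feasible bases. The recent circuit algorithm of Rambau \cite{r-26} explores independent sets up to symmetry. We know of no earlier polynomial-space algorithm for general $A$ and $B$ whose running time is even quasi-polynomial in the input and output sizes.

A related task is to check that a given list of $k$ circuits is complete. The criterion of \cite{k-05} tests the circuit elimination axiom on all pairs from the list, and Rambau \cite{r-26} names this quadratic cost as an obstacle on large instances. Completeness tests for general polytopes use homology \cite{jz-04} or triangulations of the normal fan \cite{ais-26}. The complexes involved can be much larger than the list when the polytope is degenerate.

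\subsection{Main Results}

Our main result, Theorem~\ref{thm:main}, is a deterministic polynomial-space algorithm that lists $\CC(A,B)$ and the vertices of $P_{A,B}$ in time
\[
O^*\big(N^{\lfloor\log_2\sigma\rfloor}\big).
\]
The exponent is also at most $3\lceil\log_2(m/\log_2N)\rceil+6$. The following table compares this with earlier methods, ignoring factors polynomial in the input size.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Method & Total time & Memory\\
\hline
Naive algorithm \cite{bv} & $\binom{m}{\delta-1}$ & polynomial\\
Reverse search on $P_{A,B}$ \cite{af-92,bv} & can be $2^{\Omega(m)}$ with $N\le m^2$ & polynomial\\
Pairwise combination \cite{k-05,s-94} & polynomial in $N$ & $N$\\
Theorem~\ref{thm:main} & $N^{\lfloor\log_2\sigma\rfloor}$ & polynomial\\
\hline
\end{tabular}
\end{center}
Our bound is quasi-polynomial. We do not settle whether polynomial total time is possible in polynomial space, and the methods of \cite{k-05,s-94} have the better worst-case time when memory is unlimited.

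Section~\ref{sec:prelim} proves the second row of the table and collects the matroid facts we need. In Section~\ref{sec:search}, we assign each circuit a \textit{width} between $1$ and $\sigma$. We show that a circuit of width $w\ge2$ is obtained from a circuit of smaller width together with a circuit of width at most $w/2$ in a contraction (Theorem~\ref{thm:halving}). Hence $\lfloor\log_2\sigma\rfloor+1$ nested reverse searches reach every circuit.

Several ingredients are borrowed. Traversing a forest without storing it is the reverse search of Avis and Fukuda \cite{af-92}. Finding the neighbors of a degenerate vertex by recursion is the idea of adjacency decomposition \cite{bds-09}. Working along a chain of minors is in the spirit of \cite{s-94}, and trading time for space by halving is familiar from Savitch's theorem \cite{s-70}. The new step is the notion of width and the halving theorem, which make the recursion depth logarithmic.

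In Section~\ref{sec:model}, we show that completeness of a list of $k$ circuits can be decided, and a missing circuit found, in time $O^*(k)$ (Theorem~\ref{thm:test}). This test also tells the main algorithm when to stop, so that it need not know $\sigma$. Section~\ref{sec:applications} gives an incremental version of the algorithm and applications to improving circuits, zonotopes and arrangements.

\section{Circuits, Degeneracy, and Contraction}\label{sec:prelim}

Write $[m]=\{1,\dots,m\}$, let $B_I$ be the row submatrix indexed by $I$, and let $Z(\ve g):=[m]\setminus\supp(B\ve g)$. We use the following standard characterization.

\begin{lemma}[{\cite[Lemma 1]{bv}}]\label{lem:rank}
A vector $\ve g\in\ker(A)\setminus\{\ve0\}$ is a multiple of a circuit if and only if $\rank\binom{A}{B_{Z(\ve g)}}=n-1$.
\end{lemma}
In particular, $\supp(B\ve g)$ determines the pair $\pm\ve g$, which can be computed from it in polynomial time.

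\subsection{Reverse Search on the Polyhedral Model}

Reverse search handles degeneracy by visiting either all feasible bases or the vertices of a small perturbation, which correspond to some of those bases. A perturbation is \textit{nondegenerate} if the tight constraints at every vertex are linearly independent. No choice of perturbation avoids exponential time.

\begin{proposition}\label{prop:example}
Let $n\ge2$, let $A$ be empty, and let the $m=2n-1$ rows of $B$ be the forms $x_i$ for $i\le n$ and $x_i-x_{i+1}$ for $i<n$. Then $N\le\binom{n+1}{2}$. Every sufficiently small nondegenerate perturbation of the right-hand sides of the inequalities of $P_{A,B}$ has at least $2^{n-2}$ vertices.
\end{proposition}
\begin{proof}
Given $\ve x\ne\ve0$, let $\ve u$ be the indicator vector of a maximal interval on which $\ve x$ is constant and nonzero. Then $\supp(B\ve u)\subseteq\supp(B\ve x)$. So every circuit is, up to sign, the indicator vector of an interval.

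Let $f$ be the row $x_1$. Form a set $I$ from the rows $x_1-x_2$ and $x_n$ and, for each $1<i<n$, one of the rows $x_i$ and $x_i-x_{i+1}$. There are $2^{n-2}$ such sets, and each $B_I$ is triangular and nonsingular.

For $i\in I$, put both $y_i^+$ and $y_i^-$ at their perturbed lower bounds. This determines $\ve x$, which is close to $\ve0$. For $i\notin I\cup\{f\}$, take the smallest pair $(y_i^+,y_i^-)$ that satisfies its lower bounds and has difference $(B\ve x)_i$; one of its bounds is tight. The two remaining equations determine $y_f^+$ and $y_f^-$, which are close to $\frac12$. The resulting point is a vertex with $2n+(m-n-1)=n+m-1$ specified tight inequalities. The equations of $P_{A,B}$ define a space of dimension $n+m-1$, so by nondegeneracy no further inequality is tight. Thus $I$ is the set of rows with two tight bounds, and distinct sets give distinct vertices.
\eoproof\end{proof}

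On these instances, the naive algorithm tries $\binom{2n-1}{n-1}$ sets, while Theorem~\ref{thm:main} guarantees time $n^{O(\log n)}$.

\subsection{Circuits of a Contraction}

We refer to \cite{o-11} for matroids. The \textit{nullity} of a set $X$ in a matroid $M$ is $\nu(X)=|X|-\rank(X)$. Adding an element raises it by $0$ or $1$. A set has nullity $1$ exactly when it contains a unique circuit. Removing $e$ from $X$ lowers the nullity exactly when $e$ lies in a circuit within $X$. Call $X$ \textit{cyclic} if this holds for all $e\in X$. The circuits are then the cyclic sets of nullity $1$. The \textit{contraction} $M/X$ is the matroid on the complement of $X$ with
\begin{equation}\label{eq:contract}
\nu_{M/X}(Y)=\nu(X\cup Y)-\nu(X).
\end{equation}

Let $M(A,B)$ be the column matroid of a matrix whose kernel is $\{B\ve x\colon A\ve x=\ve0\}$. Its circuits are the $N$ sets $\supp(B\ve g)$ with $\ve g\in\CC(A,B)$. Its nullity function is $\nu(X)=n-\rank\binom{A}{B_{[m]\setminus X}}$, which is computable in polynomial time. Contracting $\supp(B\ve g)$ amounts to keeping only the rows of $B$ that vanish on $\ve g$.

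The following facts are standard.

\begin{lemma}\label{lem:facts}
Let $X$ be a set of elements of a matroid $M$.
\begin{enumerate}[(a)]
\item If $C$ is a circuit of $M$, then $C\setminus X$ is cyclic in $M/X$. It is a circuit of $M/X$ if $\nu(C\cup X)=\nu(X)+1$.
\item Fix a maximal independent set $J\subseteq X$. For each circuit $R$ of $M/X$, the set $J\cup R$ contains a unique circuit $\widehat R$ of $M$, its \emph{lift}, and $\widehat R\setminus X=R$. Hence $M/X$ has at most as many circuits as $M$.
\item If $\nu(X)=2$, then $X$ contains at most $|X|$ circuits, and they can be computed with polynomially many rank evaluations.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), removing any $e\in C\setminus X$ lowers the nullity of $C\cup X$; now apply \eqref{eq:contract}.

For (b), since $J$ spans $X$, we have $\nu(J\cup Y)=\nu_{M/X}(Y)$ for all $Y$ disjoint from $X$. So $J\cup R$ has nullity $1$ and becomes independent when any element of $R$ is removed.

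For (c), let $C\subseteq X$ be a circuit. Another circuit in $X$ contains some $e\notin C$, and $C$ is the unique circuit of $X\setminus\{e\}$. It suffices to try every $e\in X$.
\eoproof\end{proof}

\section{A Nested Reverse Search over the Set of Circuits}\label{sec:search}

In this section, all matroids have ground sets contained in $[m]$ and are given by an independence oracle. An oracle call counts as one step, and $O^*(\cdot)$ hides a polynomial in $m$.

\subsection{The Width of a Circuit}

The \textit{greedy basis} $G$ of $M$ is obtained by scanning the elements in increasing order and keeping each one that preserves independence. Put $G_i:=G\cap[i]$ for $0\le i\le m$. For a circuit $C$, the sequence $\nu(C\cup G_i)$ starts at $1$, is nondecreasing, and ends at $|C\setminus G|$.

\begin{definition}
Let $t(C)$ be the largest $i\le m$ with $\nu(C\cup G_i)=1$. The \emph{core} of $C$ is $C\setminus G_{t(C)}$. The \emph{width} $\omega_M(C)$ is the size of the core.
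\end{definition}

Thus $1\le\omega_M(C)\le|C|$, and
\begin{equation}\label{eq:width}
\nu(C\cup G_i)=1\quad\Longrightarrow\quad\omega_M(C)\le|C\setminus G_i| .
\end{equation}
The conditions $\omega_M(C)=1$, $|C\setminus G|=1$ and $t(C)=m$ are equivalent. They describe the at most $m$ fundamental circuits of $G$, which we call the \textit{roots}.

A circuit is determined by its core. Indeed, if $C$ and $D$ have the same core and $t(C)\le t(D)$, then both lie in $D\cup G_{t(D)}$, which contains only one circuit.

The next theorem is the structural result behind our algorithm.

\begin{theorem}\label{thm:halving}
For every circuit $C$ of $M$ with $\omega_M(C)\ge2$, one can compute in polynomial time a circuit $C'=\pi_M(C)$ of $M$ such that:
\begin{enumerate}
\item $\omega_M(C')<\omega_M(C)$;
\item $R:=C\setminus C'$ is a circuit of $M/C'$;
\item $\omega_{M/C'}(R)\le\omega_M(C)/2$.
\end{enumerate}
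\end{theorem}
\begin{proof}
Let $K$ be the core of $C$ and let $i:=t(C)+1\le m$. Then $\nu(C\cup G_i)=2$ and $i\in G\setminus C$, so $K=C\setminus G_i$. By Lemma~\ref{lem:facts}(a) and \eqref{eq:contract}, the set $K$ is cyclic of nullity $2$ in $M/G_i$. It therefore contains at least two circuits of $M/G_i$, while each of its proper subsets contains at most one. So any two of these circuits have union $K$. Let $K_1$ be a largest one, with ties broken lexicographically. Then
\[
|K|/2\le|K_1|<|K| .
\]
Let $C'$ be the lift of $K_1$ to $M$. It is computable in polynomial time by Lemma~\ref{lem:facts}, and
\[
C'\setminus G_i=K_1,\qquad \nu(C'\cup G_i)=1,\qquad C'\subseteq C\cup G_i .
\]
By \eqref{eq:width}, we have $\omega_M(C')\le|K_1|<|K|$. This is the first claim.

In particular, $C'\ne C$. The set $C\cup C'$ contains two circuits and lies in $C\cup G_i$, so it has nullity $2$. Lemma~\ref{lem:facts}(a) gives the second claim.

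For the third claim, put $H:=G_i\setminus C'$. By \eqref{eq:contract},
\begin{equation}\label{eq:H}
\nu_{M/C'}(H)=\nu(C'\cup G_i)-1=0,\qquad
\nu_{M/C'}(R\cup H)=\nu(C\cup G_i)-1=1 .
\end{equation}
Let $G'$ be the greedy basis of $M/C'$. We show that $G'_i=H$. Suppose the greedy scan of $M/C'$ reaches an element $e\le i$ and has so far kept exactly $G_{e-1}\setminus C'$. If $e\in G$, then $e$ is kept, since $H$ is independent in $M/C'$. If $e\notin G$, then $G_{e-1}$ spans $e$ in $M$. Hence $G_{e-1}\setminus C'$ spans $e$ in $M/C'$, and $e$ is rejected. By induction, $G'_i=H$.

By \eqref{eq:H}, we may now apply \eqref{eq:width} in $M/C'$ and obtain
\[
\omega_{M/C'}(R)\le|R\setminus H|=|C\setminus(C'\cup G_i)|=|K\setminus K_1|\le|K|/2 .
\]
\eoproof\end{proof}

We call $C'$ the \textit{parent} of $C$ and $R$ the \textit{ear} of $C$. Since the width drops along parent links, they arrange the circuits of $M$ in a forest whose roots are the fundamental circuits.

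\subsection{Traversing the Forest}

For an integer $s\ge1$, let $\LL(M,s)$ be the set of circuits of width at most $s$. It is closed under taking parents. Let $s\ge2$, $C'\in\LL(M,s)$ and $R\in\LL(M/C',\lfloor s/2\rfloor)$. Define
\[
\Ch(C',R):=\{C\subseteq C'\cup R\colon C\text{ a circuit of }M,\ 2\le\omega_M(C)\le s,\ \pi_M(C)=C'\}.
\]
Since $\nu(C'\cup R)=2$, this set is computable in polynomial time by Lemma~\ref{lem:facts}(c). Each member has ear $R$, because its ear is a circuit of $M/C'$ contained in $R$. By Theorem~\ref{thm:halving}, every child of $C'$ in $\LL(M,s)$ belongs to exactly one of these sets.

We order $\LL(M,s)$ by induction on $s$. Sort the roots lexicographically. Sort the children of $C'$ by the position of their ears in $\LL(M/C',\lfloor s/2\rfloor)$, and lexicographically within each set $\Ch(C',R)$. Then take the preorder of the forest, in which each circuit is followed by the subtrees of its children.

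Algorithm~\ref{alg:next} computes successors in this order. The symbol $\bot$ stands both before the first member and after the last. A \textit{traversal} of $\LL(M,s)$ starts at $\bot$ and applies \textsc{Next} until $\bot$ is returned.

The algorithm keeps no record of the searches in progress at the ancestors of the current circuit. Storing these at every level of the recursion would not give a polynomial space bound. Instead, it recovers the position of the search at $C'=\pi_M(C)$ from the ear $C\setminus C'$.

\begin{algorithm}[ht]
\caption{Nested Reverse Search}\label{alg:next}
\begin{algorithmic}[1]
\Procedure{Next}{$M,s,C$}\Comment{Successor of $C$ in $\LL(M,s)$}
\State \textbf{if} $C=\bot$ \textbf{then return} the first root, or $\bot$ if there is none
\If{$s\ge2$}
  \State $D\gets\textsc{Scan}(M,s,C,\bot)$
  \State \textbf{if} $D\ne\bot$ \textbf{then return} $D$
  \While{$\omega_M(C)\ge2$}
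    \State $C'\gets\pi_M(C)$, \ $R\gets C\setminus C'$
    \State \textbf{if} $C$ is not last in $\Ch(C',R)$ \textbf{then return} the next member
    \State $D\gets\textsc{Scan}(M,s,C',R)$
    \State \textbf{if} $D\ne\bot$ \textbf{then return} $D$
    \State $C\gets C'$
  \EndWhile
\EndIf
\State \textbf{return} the root after $C$, or $\bot$ if there is none
\EndProcedure
\Procedure{Scan}{$M,s,C',R$}\Comment{First child of $C'$ with ear after $R$}
\Loop
  \State $R\gets\textsc{Next}(M/C',\lfloor s/2\rfloor,R)$
  \State \textbf{if} $R=\bot$ \textbf{then return} $\bot$
  \State \textbf{if} $\Ch(C',R)\ne\emptyset$ \textbf{then return} its first member
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
Let $M$ be a matroid on $[m]$ with $N\ge1$ circuits, and let $1\le s\le m$. A traversal lists each member of $\LL(M,s)$ exactly once, in polynomial space and in time $O^*(N^{\lfloor\log_2s\rfloor})$. If $N\ge2$, the time is also $O^*(N^{3q+6})$, where $q=\lceil\log_2(m/\log_2N)\rceil$. For $s=\rank(M)+1$, all circuits are listed.
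\end{theorem}
\begin{proof}
We first prove correctness by induction on $s$. For $s=1$, the procedure runs through the roots. For $s\ge2$, the recursive calls are correct by induction, so \textsc{Scan} returns the first child of $C'$ whose ear comes after $R$. Thus \textsc{Next} returns the first child of $C$ if there is one. Otherwise it climbs from $C$ until it finds a next sibling or reaches a root, in which case it returns the next root. This is the successor in preorder. The last statement of the theorem holds because $\omega_M(C)\le|C|\le\rank(M)+1$.

Next we bound the space. Put $h:=\lfloor\log_2s\rfloor$. At most $h+1$ calls of \textsc{Next} are active at any time. Every matroid that occurs has the form $M/X$ and is represented by the set $X$, using \eqref{eq:contract}. So the algorithm stores $O(h+1)$ subsets of $[m]$, in addition to the workspace of its polynomial-time subroutines.

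To bound the time, let
\[
N_s:=\min\Big\{N,\ \sum_{k=1}^{s}\binom mk\Big\}.
\]
By Lemma~\ref{lem:facts}(b), and since cores determine circuits, $|\LL(M/X,s)|\le N_s$ for every $X$. Let $T(s)$ be the largest time of a traversal of $\LL(M/X,s)$ over all $X$. Consider such a traversal with $s\ge2$, and put $s':=\lfloor s/2\rfloor$.

Fix a member $C'$ of the list. The recursive calls made by $\textsc{Scan}(M/X,s,C',\cdot)$ start from $\bot$ when \textsc{Next} is applied to $C'$. They pause at each $R$ with $\Ch(C',R)\ne\emptyset$. They resume from that same $R$ once the subtree of the last member of $\Ch(C',R)$ is finished. Together, these calls form exactly one traversal of $\LL(M/(X\cup C'),s')$.

Outside the recursive calls, there are at most $1+N_s$ calls of \textsc{Next} and at most $N_s(1+N_{s'})$ iterations in \textsc{Scan}. There are at most $N_s$ iterations of the while loop, one for each finished subtree of a non-root. Each of these steps takes time at most $p$, for a fixed polynomial $p=p(m)$. Hence
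\begin{equation}\label{eq:rec}
T(1)\le2pN_1,\qquad T(s)\le5pN_sN_{s'}+N_sT(s').
\end{equation}
With $s_a:=\lfloor s/2^a\rfloor$, induction gives
\[
T(s)\le5p(h+1)\prod_{a=0}^{h}N_{s_a}.
\]
The last factor is $N_1\le m$ and the others are at most $N$. This proves the first time bound.

For the second, recall that $\sum_{k\le\alpha m}\binom mk\le(e/\alpha)^{\alpha m}$ for $0<\alpha\le1$. Since $s_a\le m2^{-a}$, we get $\log_2N_{s_a}\le(a+2)m2^{-a}$. We use this for $a\ge q$, and use $N_{s_a}\le N$ for $a<q$. As $m2^{-q}\le\log_2N$,
\[
\sum_{a=0}^h\log_2N_{s_a}\le q\log_2N+(2q+6)\,m2^{-q}\le(3q+6)\log_2N .
\]
\eoproof\end{proof}

\section{Verification and Enumeration over the Polyhedral Model}\label{sec:model}

We now return to the matrices $A$ and $B$. We first give the completeness test and then combine it with Theorem~\ref{thm:matroid}.

\subsection{A Linear-time Completeness Test}

We give each pair of circuits a positive weight in such a way that the total weight can be computed without knowing the circuits. The weights are sums of squared minors, as in the classical expression of a least-squares solution as an average of basic solutions (see \cite{bt-90}).

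The test applies more generally to the circuits outside a given subspace. For a rational matrix $Q$ with $n$ columns, let
\[
\CC_Q:=\{\{\ve g,-\ve g\}\colon \ve g\in\CC(A,B),\ Q\ve g\ne\ve0\}.
\]
If $Q$ is the identity matrix, this is the set of all $N$ pairs.

\begin{theorem}\label{thm:test}
Given $A$, $B$, $Q$ and a list $\mathcal X$ of $k$ distinct members of $\CC_Q$, one pass through the list decides whether $\mathcal X=\CC_Q$. If not, $m$ further passes produce a member of $\CC_Q\setminus\mathcal X$. The time is $O^*(k+1)$, and the working memory is polynomial in the size of $A$, $B$ and $Q$.
\end{theorem}
\begin{proof}
Scale the rows of $B$ and $Q$ to be integral. Compute an integer $n\times\delta$ matrix $U$ whose columns form a basis of $\ker(A)$, and put $W:=BU$. In the following sums, $\ve v^T$ runs over the rows of $QU$. For $Y\subseteq[m]$, and for $I\subseteq[m]$ with $|I|=\delta-1$, define
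\[
\beta(Y):=\sum_{\ve v}\Big(\det(W_Y^TW_Y+\ve v\ve v^T)-\det(W_Y^TW_Y)\Big),
\qquad
a_I:=\sum_{\ve v}\Big(\det\binom{W_I}{\ve v^T}\Big)^2 .
\]
The integer $\beta(Y)$ is computable in polynomial time. Expand both of its determinants by the Cauchy--Binet formula. The minors that avoid the row $\ve v^T$ cancel, which leaves
\begin{equation}\label{eq:cb}
\beta(Y)=\sum_{I\subseteq Y,\ |I|=\delta-1}a_I .
\end{equation}

We have $a_I>0$ if and only if $\ker(W_I)$ is a line whose generator $\ve z$ satisfies $QU\ve z\ne\ve0$. In that case, by Lemma~\ref{lem:rank}, $U\ve z$ is a multiple of a circuit $\ve g$ with $\pm\ve g\in\CC_Q$. This is the only pair of circuits with $I\subseteq Z(\ve g)$, and we say that $I$ \textit{belongs} to it. Conversely, for each $\pm\ve g\in\CC_Q$, Lemma~\ref{lem:rank} gives $\delta-1$ independent rows of $W$ in $Z(\ve g)$. So some set belongs to $\pm\ve g$.

By \eqref{eq:cb}, the quantity
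\[
\rho(Y):=\beta(Y)-\sum_{\pm\ve g\in\mathcal X}\beta(Y\cap Z(\ve g))
\]
is therefore the sum of $a_I$ over the sets $I\subseteq Y$ that belong to pairs outside $\mathcal X$. It is nonnegative and nondecreasing in $Y$, and
\begin{equation}\label{eq:test}
\mathcal X=\CC_Q\quad\Longleftrightarrow\quad\sum_{\pm\ve g\in\mathcal X}\beta(Z(\ve g))=\beta([m]).
\end{equation}
Each value $\rho(Y)$ is computed in one pass. The partial sums are integers between $0$ and $\beta([m])$, so they have polynomial size.

Suppose $\rho([m])>0$. Start with $Y=[m]$, and for $i=1,\dots,m$ remove $i$ from $Y$ if $\rho(Y\setminus\{i\})>0$. By monotonicity, the final set is inclusion-minimal with $\rho(Y)>0$. It is thus itself a set that belongs to a missing pair, and this pair spans the kernel of $\binom{A}{B_Y}$.
\eoproof\end{proof}

\subsection{Enumerating the Vertices of the Model}

We can now prove the main result.

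\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $A$ and $B$, lists the circuits $\CC(A,B)$ and the vertices of $P_{A,B}$ without repetition, in polynomial space and in time
\[
O^*\big(N^{\lfloor\log_2\sigma\rfloor}\big).
\]
If $N\ge2$, its running time is also $O^*\big(N^{3\lceil\log_2(m/\log_2N)\rceil+6}\big)$. Neither $N$ nor $\sigma$ needs to be known.
\end{theorem}
\begin{proof}
Let $M=M(A,B)$, and define $\beta$ as above with $Q$ the identity matrix. In phase $j=0,1,2,\dots$, traverse $\LL(M,\min\{2^{j+1}-1,m\})$. For each member $C$ of width at least $2^j$, compute the pair $\pm\ve g$ with $\supp(B\ve g)=C$. Output this pair and the two vertices that Theorem~\ref{thm:bv} assigns to it, and add $\beta(Z(\ve g))$ to a running sum. Stop when the sum equals $\beta([m])$.

A circuit of width $w$ is output only in phase $\lfloor\log_2w\rfloor$, and only once. By \eqref{eq:test}, the algorithm stops exactly when all circuits have been output. All widths are at most $\sigma$, so this happens by phase $\lfloor\log_2\sigma\rfloor$. Theorem~\ref{thm:matroid} gives the bounds on time and space.

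It remains to decide which points $(\ve0,\frac12\ve e_i,\frac12\ve e_i)$ are vertices. The smallest face containing such a point is given by $y_j^+=y_j^-=0$ for all $j\ne i$. On this face, $B\ve x=(y_i^+-y_i^-)\ve e_i$ and $y_i^++y_i^-=1$. So the face is a single point if and only if the system $A\ve x=\ve0$, $B\ve x=\ve e_i$ has no solution. This can be checked in polynomial time.
\eoproof\end{proof}

\section{Applications of the Nested Search}\label{sec:applications}

\subsection{Incremental Enumeration}

A traversal may spend a long time inside a contraction before it produces its next output. When that happens, it has met many circuits of some contraction, and these lift to circuits of $M$. This gives a guarantee for every initial part of the output.

\begin{corollary}\label{cor:incremental}
The circuits of a matroid on $[m]$ with $N\ge1$ circuits, and in particular the pairs in $\CC(A,B)$, can be listed without repetition in polynomial space so that the first $k$ appear within time $O^*(k^{\lfloor\log_2m\rfloor+2})$ for every $k\le N$. The algorithm halts within the bound for $k=N$.
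\end{corollary}
\begin{proof}
Put $h:=\lfloor\log_2m\rfloor$ and fix a budget $b\ge1$. For a contraction $M'$ of $M$, call $(M',s)$ \textit{small} if $|\LL(M',s)|<b$ and, when $s\ge2$, the pair $(M'/C,\lfloor s/2\rfloor)$ is small for every $C\in\LL(M',s)$. The recurrence \eqref{eq:rec}, with all list sizes bounded by $b$, shows that a small pair with $\lfloor\log_2s\rfloor=a$ is traversed in time $O^*(b^{a+1})$.

To \textit{probe} $(M',s)$, traverse $\LL(M',s)$ and count its members. On reaching the $b$th member, abort all active probes and report $(M',s)$. On reaching an earlier member $C$, and if $s\ge2$, probe $(M'/C,\lfloor s/2\rfloor)$ before applying \textsc{Next} to $C$. A probe that finishes without an abort shows that its pair is small.

A call of \textsc{Next} on $C$ advances only the searches at $C$ and its ancestors. Ancestors come earlier in preorder, so all these searches have already been found small. A probe with $\lfloor\log_2s\rfloor=a$ therefore spends time $O^*(b^{a+1})$ on its own calls of \textsc{Next}. Probing $(M,m)$ starts at most $b^{h-a}$ such probes for each $a$. It thus takes time $O^*(b^{h+1})$, and at most $h+1$ probes are active at once.

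If a pair $(M',s)$ is reported, regenerate the first $b$ members of its list and lift them to $M$ by Lemma~\ref{lem:facts}(b). Otherwise $(M,m)$ is small, and its traversal gives all $N<b$ circuits. In both cases, we generate a fixed sequence $\Lambda_b$ of $\min\{b,N\}$ distinct circuits in time $O^*(b^{h+1})$.

For $b=1,2,4,\dots$, output the members of $\Lambda_b$ that occur in no earlier sequence. Test this by regenerating the earlier sequences for each member. Stop after the first round with $|\Lambda_b|<b$. Round $b$ takes time $O^*(b^{h+2})$. The $k$th output appears in a round with $b<2k$, and the last round has $b\le2N$, so all counters have $O(m)$ bits. Since $2^{h+2}\le4m$, the claim follows.
\eoproof\end{proof}

\subsection{Improving Circuits}

When minimizing $\ve c^T\ve x$ with $\ve c\in\Q^n$, only the circuits with $\ve c^T\ve g<0$ are of use as augmenting directions. Let $N_{\ve c}$ be their number. It is zero exactly when $\ve c$ is orthogonal to $\ker(A)$, so assume $N_{\ve c}\ge1$. It can be far smaller than $N$.

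We use a theorem of Lehman \cite{l-64} (see \cite[Section 4.3]{o-11}). If $e$ is an element of a connected matroid, then every circuit avoiding $e$ has the form
\[
(C_1\cup C_2)\setminus\bigcap\{C\colon C\text{ a circuit},\ e\in C\subseteq C_1\cup C_2\}
\]
for two distinct circuits $C_1,C_2$ containing $e$. Its use for enumerating the circuits through an element is due to \cite{k-05}.

\begin{corollary}\label{cor:improving}
The circuits with $\ve c^T\ve g<0$ can be listed
\begin{enumerate}
\item in polynomial space and time $O^*\big(N_{\ve c}^{\,2\lfloor\log_2(m+1)\rfloor}\big)$;
\item in time $O^*(N_{\ve c}^2)$, if the circuits found are stored.
\end{enumerate}
\end{corollary}
\begin{proof}
Append $\ve c^T$ to $B$ as row $e=m+1$. By Lemma~\ref{lem:rank}, a vector with $\ve c^T\ve g\ne0$ is a circuit of the new system if and only if it is a circuit of the old one. So the improving circuits correspond bijectively to the circuits through $e$ in the new matroid. These lie in the connected component of $e$, which can be computed in polynomial time from the fundamental circuits of a basis. By Lehman's theorem, this component has at most $N_{\ve c}+\binom{N_{\ve c}}2\le N_{\ve c}^2$ circuits. Apply Theorem~\ref{thm:matroid} to it and output those that contain $e$. This proves the first bound.

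For the second, apply Theorem~\ref{thm:test} repeatedly with $Q=\ve c^T$, starting from the empty list.
\eoproof\end{proof}

For comparison, processing all pairs of circuits of the component gives only the bound $O^*(N_{\ve c}^4)$.

\subsection{Hyperplanes, Zonotopes, and Arrangements}

Several classical enumeration problems are circuit problems in another form, so the same bounds apply to them.

\begin{corollary}
Each of the following families can be listed in polynomial space and time $O^*(k^{O(\log m)})$, where $k\ge1$ is the size of the family:
\begin{enumerate}
\item the hyperplanes of a matroid on $m$ elements given by an independence oracle;
\item the facets of a full-dimensional zonotope with $m$ rational generators;
\item the vertices of an arrangement of $m$ rational affine hyperplanes.
\end{enumerate}
\end{corollary}
\begin{proof}
The hyperplanes of a matroid are the complements of the circuits of its dual, so Theorem~\ref{thm:matroid} applies.

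For a zonotope in $\R^n$, let $A$ be empty and let the rows of $B$ be the generators. The outer facet normals are the nonzero vectors orthogonal to $n-1$ independent generators. By Lemma~\ref{lem:rank}, these are the circuit directions, so Theorem~\ref{thm:main} applies.

Finally, consider hyperplanes $(B\ve x)_i=d_i$ in $\R^n$. As there is a vertex, $\rank(B)=n$. If the matrix $(B\ \ {-\ve d})$ also has rank $n$, then all hyperplanes share one point, which is the only vertex. Otherwise, by Lemma~\ref{lem:rank}, a point $\ve x$ is a vertex if and only if $(\ve x,1)$ is a circuit direction for this matrix. Apply Corollary~\ref{cor:improving} with $\ve c=-\ve e_{n+1}$.
\eoproof\end{proof}

\end{document}
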